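# From a Summed Update Rule to Optimal-Q-learning: A Short Proof for the Optimal Gain Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-learning can be accelerated by multiplying its update by a gain matrix. Garcia and Serre identified the gain that, under stability conditions, minimizes the asymptotic variance. They obtained its optimality from the general theory of stochastic approximation. In this paper we give a direct proof. Summing the update rule yields one exact expression of the error, valid for every invertible gain. For the optimal gain, the error is asymptotically an average of martingale differences. For any other gain there is one more term, and a Cesàro argument shows that it cannot lower the variance. No ODE approximation, central limit theorem or Lyapunov equation is needed. The lower bound requires no stability condition, and the condition under which we attain it is also necessary.

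## 1 Introduction

Q-learning [Watkins, 1989] estimates the optimal value function of a Markov Decision Process from observed transitions. With stepsizes $1/n$ it can be very slow, and a classical remedy is to insert a gain matrix in the update rule. The main theoretical result of [Garcia and Serre, 2001], their Proposition 2, gives in closed form the gain $\Gamma^*$ that minimizes $\lim_n nE|Q_n-Q^*|^2$. They use it to explain the efficiency of $Q(\lambda)$ and to design Average Q-learning.

The known argument has three steps: invert the Jacobian of the mean update, show that the asymptotic covariance of each gain solves a Lyapunov equation, and compare the solutions. Garcia and Serre carry out the first step with block matrices. For the other two they refer to [Benveniste *et al.*, 1990], under stability conditions that they leave unspecified.

The closest later treatment is [Devraj and Meyn, 2017], whose state-action notation makes the first step immediate, and we follow it. Most of the work lies in the second step. For linear recursions with Markovian noise, [Chen *et al.*, 2020] split the error into three sequences and add a coupling argument. Nonlinear contractions with martingale noise are treated in [Devraj and Meyn, 2020]. Smooth nonlinear recursions with Markovian noise are treated in [Borkar *et al.*, 2021], through fourth moment bounds and a functional central limit theorem.

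In this paper we avoid computing the covariance of the competing gains at all. We work with the nonlinear algorithm itself, with exploration driven by the current estimate (section 2). We sum its update rule (section 3) and read both halves of the optimality statement from the resulting identity (section 4). Beyond elementary probability, the only tool is Azuma's inequality. A discussion of the stability condition, which the proof does not use, comes last (section 5).

Several ingredients are borrowed. Representing the error as an average of the noise goes back to [Kersting, 1977; Ruppert, 1982] and also underlies [Polyak and Juditsky, 1992]. Telescoping at the Newton gain is well known; see [Devraj and Meyn, 2017, Proposition 2.2]. Combining Poisson's equation with summation by parts is due to [Métivier and Priouret, 1984]. The effect of wrong greedy actions is commonly isolated as a separate term, for instance in [Wang, 2026]. Our lower bound adapts the orthogonality idea of the Gauss–Markov theorem. We have not seen elsewhere the Cesàro argument that makes this idea work here.

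## 2 Q-learning with a gain matrix

Consider finite state and action spaces $S$ and $A$, of sizes $n_S$ and $n_A\ge2$, with transition probabilities $p(s'|s,a)$, rewards $r(s,a,s')$ and discount factor $0\le\gamma<1$. The optimal Q-value function satisfies

$$Q^*(s,a)=\sum_{s'}p(s'|s,a)\big(r(s,a,s')+\gamma V^*(s')\big),\qquad V^*(s)=\max_aQ^*(s,a).$$

We assume that each state has a unique maximizing action $\pi^*(s)$. This is implicit in [Garcia and Serre, 2001], where the limiting exploration policy and the Jacobian at $Q^*$ are defined from $\pi^*$.

Let $u_n$ be the unit vector of the pair $(s_n,a_n)$. Given a deterministic $Q_1$ and a gain matrix $\Gamma$, the algorithm is

$$Q_{n+1}=Q_n+\frac1n\Gamma D_n,\qquad D_n=\big(r_n+\gamma\max_aQ_n(s_{n+1},a)-Q_n(s_n,a_n)\big)u_n. \tag{1}$$

Gains are taken to be invertible. A singular gain confines $Q_n$ to $Q_1+\operatorname{Im}\Gamma$, so it cannot learn $Q^*$ from an arbitrary start.

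Exploration is semi-uniform. With probability $\tau\in(0,1)$, $a_n$ is the greedy action of $Q_n$, ties being broken by a fixed rule. Otherwise it is uniform among the other actions. Using $\pi^*$ in place of the greedy policy defines the *reference chain* on $S\times A$. We assume that this chain is irreducible, and write $\mu>0$ for its invariant distribution. Define

$$M=\operatorname{diag}(\mu),\qquad P_{(s,a),(s',a')}=p(s'|s,a)\,\mathbb 1_{a'=\pi^*(s')},\qquad B=M(I-\gamma P),\qquad \Gamma^*=B^{-1}.$$

The inverse exists because $P$ is stochastic.

We write $|\cdot|$ for the Euclidean norm and $\|X\|_q=(E|X|^q)^{1/q}$. Constants, denoted by $C$ or implicit in $O(\cdot)$, depend neither on time nor on the trajectory. Let $\mathcal F_n$ be the history up to and including $s_n$. It determines the error $e_n=Q_n-Q^*$. By the optimality equation, the vectors

$$\xi_n=\big(r_n+\gamma V^*(s_{n+1})-Q^*(s_n,a_n)\big)u_n$$

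are bounded and satisfy $E[\xi_n|\mathcal F_n]=0$. Hence $Z_n=\sum_{k\le n}\xi_k$, with $Z_0=0$, is a martingale. Let $\sigma^2(s,a)$ be the variance of $r(s,a,s')+\gamma V^*(s')$ under $p(\cdot|s,a)$, and let $\Sigma=\operatorname{diag}\big(\mu(s,a)\sigma^2(s,a)\big)$.

Finally, set $b_n=0$ if $\pi^*$ is the only greedy policy of $Q_n$, and $b_n=1$ otherwise. Since $b_n=0$ near $Q^*$ and the maximum is Lipschitz,

$$b_n\le C|e_n|,\qquad |D_n-\xi_n|\le C|e_n|. \tag{2}$$

Thus $1+|e_{n+1}|\le(1+C/n)(1+|e_n|)$, and so

$$1+|e_n|\le (n/k)^C(1+|e_k|)\quad\text{for }k\le n. \tag{3}$$

In particular $|e_n|=O(n^C)$ on every trajectory.

## 3 An exact expression of the error

### 3.1 Linearized temporal differences

Azuma's inequality [Azuma, 1967] states that a real martingale with $X_0=0$ and increments bounded by $c$ satisfies $\Pr(|X_n|\ge t)\le2\exp(-t^2/(2nc^2))$.

**Proposition 1**

*There are bounded $\mathcal F_{n+1}$-measurable matrices $B_n$ such that*

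$$D_n=\xi_n-B_ne_n+\eta_n,\qquad|\eta_n|\le Cb_n|e_n|, \tag{4}$$

*and such that $R_n=\sum_{k\le n}(B_k-B)$ satisfies*

$$\Pr\big(|R_n|+|Z_n|>t\sqrt n\big)\le C\exp(-t^2/C)\quad\text{for all }t>0. \tag{5}$$

*Moreover, if $E[b_n]\to0$, then $\frac1nE[Z_nZ_n^T]\to\Sigma$.*

**Proof:** Let $u_n'$ be the unit vector of $(s_{n+1},\pi^*(s_{n+1}))$, and let $F_n=u_n(u_n-\gamma u_n')^T$. When $b_n=0$, we have exactly $D_n=\xi_n-F_ne_n$, and the step from $s_n$ follows the reference chain.

In the reference chain, $F_n$ has stationary mean $M-\gamma MP=B$. So $f(s)=E_{\rm ref}[F_n|s_n=s]-B$ has stationary mean zero. Let $K$ be the transition matrix of this chain on $S$. By irreducibility the kernel of $I-K$ consists of the constants, so its range consists of all functions of stationary mean zero. Hence $f=g-Kg$ for some matrix-valued function $g$ on $S$. Put

$$B_n=\begin{cases}F_n&\text{if }b_n=0,\\ B+g(s_n)-g(s_{n+1})&\text{if }b_n=1.\end{cases}$$

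Then (4) follows from (2). The matrix $B_n-B-g(s_n)+g(s_{n+1})$ vanishes if $b_n=1$. If $b_n=0$, its mean given $\mathcal F_n$ is $(f-g+Kg)(s_n)=0$. Thus $R_n$ is a martingale with bounded increments, plus the bounded term $g(s_1)-g(s_{n+1})$. Azuma's inequality, applied to the entries of this martingale and of $Z_n$, gives (5).

For the last claim, $E[Z_nZ_n^T]=\sum_{k\le n}E[\xi_k\xi_k^T]$ is diagonal, with entries $\sigma^2(s,a)\sum_{k\le n}E[u_k(s,a)]$. Applying $R_n$ to the all-ones vector gives

$$R_n\mathbf 1=(1-\gamma)\sum_{k\le n}(u_k-\mu)+O\Big(\sum_{k\le n}b_k\Big).$$

Since $E|R_n|=O(\sqrt n)$, we get $\frac1n\sum_{k\le n}E[u_k]\to\mu$. $\square$

### 3.2 The summed update rule

Let

$$\bar e_n=\frac1n\sum_{k\le n}e_k,\qquad H_n=\sum_{k\le n}\eta_k,\qquad\rho_n=\sum_{k\le n}(B_k-B)e_k.$$

By (1), $D_k=k\Gamma^{-1}(e_{k+1}-e_k)$. Computing $\sum_{k\le n}D_k$ from this equality and from (4) gives

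$$n\Gamma^{-1}(e_{n+1}-\bar e_n)=Z_n-nB\bar e_n+H_n-\rho_n.$$

Multiplying by $\Gamma^*/n$, we obtain the identity in the next statement.

**Proposition 2**

*With $J=I-\Gamma^*\Gamma^{-1}$,*

$$e_{n+1}=\frac1n\Gamma^*Z_n+J(e_{n+1}-\bar e_n)+\frac1n\Gamma^*(H_n-\rho_n). \tag{6}$$

*If $\|e_n\|_2=O(n^\alpha)$ for some $\alpha\ge-\frac12$, then $\|\rho_n\|_2=O(n^{\alpha+2/3})$.*

**Proof:** It remains to bound $\rho_n$. Summation by parts with $R_0=0$, followed by (2), gives

$$\begin{aligned}\rho_n&=R_ne_{n+1}-\sum_{k\le n}\frac{R_k\Gamma D_k}k\\&=R_ne_{n+1}-\sum_{k\le n}\frac{R_{k-1}\Gamma\xi_k}k+O\Big(\sum_{k\le n}\frac{1+|R_k||e_k|}k\Big).\end{aligned}$$

The middle term is a martingale. Its second moment is $O(\sum_{k\le n}1/k)$, because $E|R_k|^2=O(k)$.

By (5), the event $|R_k|>k^{2/3}$ has probability at most $C\exp(-k^{1/3}/C)$, while $|e_k|=O(k^C)$ always. Therefore

$$\big\||R_k||e_k|\big\|_2\le k^{2/3}\|e_k\|_2+O(1)=O(k^{\alpha+2/3}).$$

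The same bound holds with $e_{k+1}$ in place of $e_k$. Since $\alpha+2/3>0$, adding these bounds proves the claim. $\square$

## 4 Optimality of the gain

Let $v(\Gamma)=\limsup_n nE|e_n|^2$. This is the asymptotic variance of Garcia and Serre whenever their limit exists. Our stability condition concerns only the steps at which the greedy policy is wrong:

$$nE\big[b_n|e_n|^2\big]\to0. \tag{S}$$

**Proposition 3** (the optimal gain of [Garcia and Serre, 2001])

*Let $v^*=\operatorname{tr}(\Gamma^*\Sigma\Gamma^{*T})$.*

*(i) Let $h(Q)$ be the stationary mean of $D_n$ when the estimate is frozen at $Q$, and $h_Q$ its Jacobian. With the pairs $(s,\pi^*(s))$ listed first,*

$$\Gamma^*=-h_Q(Q^*)^{-1}=M^{-1}+\gamma\begin{pmatrix}P^*_\gamma M^{*-1}&0\end{pmatrix}.$$

*Here $M^*=\operatorname{diag}\big(\mu(s,\pi^*(s))\big)$, and $P_\gamma^*$ is the $n_Sn_A\times n_S$ matrix with entries $\sum_{k\ge0}\gamma^kp_k^*(s'|s,a)$, where $p_k^*(s'|s,a)$ is the probability of being in $s'$ after taking $a$ in $s$ and then following $\pi^*$ for $k$ steps.*

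*(ii) If $\Gamma=\Gamma^*$ and (S) holds, then $Q_n\to Q^*$ almost surely and $nE[e_ne_n^T]\to\Gamma^*\Sigma\Gamma^{*T}$. In particular $nE|e_n|^2\to v^*$.*

*(iii) Every invertible gain $\Gamma$ satisfies $v(\Gamma)\ge v^*$.*

**Proof:** *(i)* Near $Q^*$ the greedy policy is $\pi^*$, so $h(Q)=-B(Q-Q^*)$. Also

$$B^{-1}=(I-\gamma P)^{-1}M^{-1}=M^{-1}+\gamma\sum_{k\ge0}\gamma^kP^{k+1}M^{-1},$$

and $P^{k+1}$ has entries $p_k^*(s'|s,a)\mathbb 1_{a'=\pi^*(s')}$.

*(ii)* Here $J=0$. We have $\|Z_n\|_2=O(\sqrt n)$, and (S) gives $\|H_n\|_2=o(\sqrt n)$. By Proposition 2, any bound $\|e_n\|_2=O(n^\alpha)$ with $\alpha\ge-\frac12$ therefore improves to

$$\|e_n\|_2=O(n^{-1/2}+n^{\alpha-1/3}).$$

Starting from (3), we reach $\alpha=-\frac12$ in finitely many steps. Then $\|\rho_n\|_2=O(n^{1/6})$, and (6) yields

$$\big\|e_{n+1}-\tfrac1n\Gamma^*Z_n\big\|_2=o(n^{-1/2}).$$

Since $E[b_n]\to0$ by (2), Proposition 1 gives the limit of $nE[e_ne_n^T]$.

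Finally, $\sum_jE|e_{j^2}|^2<\infty$, so $e_{j^2}\to0$ almost surely. Taking $k=\lfloor\sqrt n\rfloor^2$ in (3) extends this to the whole sequence.

*(iii)* We may assume $v(\Gamma)<\infty$, that is, $\|e_n\|_2=O(n^{-1/2})$. Then $E[b_n]=O(1/n)$ by (2). Take the inner product of (6) with $\Gamma^*Z_n$, and consider the expectations of the three terms on the right.

The first tends to $v^*$ by Proposition 1.

The third tends to $0$. Indeed $\|Z_n\|_4=O(\sqrt n)$ by (5), so Proposition 2 and Hölder's inequality give

$$E\big[|\rho_n||Z_n|\big]=O(n^{2/3}),\qquad E\big[|H_n||Z_n|\big]\le C\sum_{k\le n}\|e_k\|_2\|b_k\|_4\|Z_n\|_4=O(n^{3/4}).$$

For the second, put $y_n=E\langle Je_{n+1},\Gamma^*Z_n\rangle$, which is bounded by the Cauchy–Schwarz inequality. For $k\le n$ we have $E[Z_n|\mathcal F_k]=Z_{k-1}$, so $E\langle Je_k,\Gamma^*Z_n\rangle=y_{k-1}$. Altogether,

$$c_n:=E\langle e_{n+1},\Gamma^*Z_n\rangle=v^*+y_n-\frac{y_0+\dots+y_{n-1}}n+o(1). \tag{7}$$

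The upper limit of a bounded sequence is at least that of its Cesàro means. Hence $\limsup c_n\ge v^*$. Now

$$0\le nE\big|e_{n+1}-\tfrac1n\Gamma^*Z_n\big|^2=nE|e_{n+1}|^2-2c_n+v^*+o(1), \tag{8}$$

so $v(\Gamma)\ge2v^*-v^*=v^*$. $\square$

## 5 The stability condition

The proof is complete. We now check that (S) costs no generality, and that it can be verified from the data of the problem. Throughout this section $\Gamma=\Gamma^*$.

### 5.1 Necessity

**Proposition 4**

*If $v(\Gamma^*)=v^*$, then (S) holds.*

**Proof:** Since $J=0$, (7) gives $c_n\to v^*$. Then (8) gives $\|e_{n+1}-\frac1n\Gamma^*Z_n\|_2=o(n^{-1/2})$. Hence

$$\|b_{n+1}e_{n+1}\|_2\le o(n^{-1/2})+\frac Cn\|b_{n+1}\|_4\|Z_n\|_4=o(n^{-1/2}).\qquad\square$$

The value $v^*$ is the minimum given by the classical theory; see [Devraj and Meyn, 2017, equation (14)]. So any stability conditions under which that theory yields the mean-square statement of Garcia and Serre imply (S), and Proposition 3 covers them.

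### 5.2 A sufficient drift condition

Every action is chosen with conditional probability at least $\kappa=\min\{\tau,\frac{1-\tau}{n_A-1}\}$. Let $\mathcal M$ be the compact set of probability vectors $m$ on $S\times A$ such that

$$\sum_am(s',a)=\sum_{s,a}m(s,a)p(s'|s,a)\quad\forall s',\qquad m(s,a)\ge\kappa\sum_{a'}m(s,a')\quad\forall s,a.$$

Let $h_m(Q)$ be the mean of $D_n$ when $Q_n=Q$ and $(s_n,a_n)$ has distribution $m$.

**Proposition 5**

*Suppose that there are a symmetric positive definite matrix $W$ and $c>0$ such that*

$$e^TW\,\Gamma^*h_m(Q^*+e)\le-c\,e^TWe\qquad\text{for all }e\text{ and all }m\in\mathcal M.$$

*Then (S) holds for every $Q_1$.*

**Proof:** We use a standard block-averaging argument. Let $N$ count the states, pairs and transitions during the $\ell=\lceil\sqrt k\rceil$ steps that start at time $k$. Call $k$ *typical* if, for all $s,a,s'$,

$$|N(s,a,s')-N(s,a)p(s'|s,a)|\le\ell^{2/3},\qquad N(s,a)\ge\kappa N(s)-\ell^{2/3}.$$

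By Azuma's inequality this fails with probability at most $C\exp(-k^{1/6}/C)$.

Arrivals in a state and departures from it differ by at most one. So for typical $k$ the frequencies $N(s,a)/\ell$ satisfy the constraints of $\mathcal M$ up to $O(\ell^{-1/3})$. By compactness they lie within $o(1)$ of some $m\in\mathcal M$. Over the block the estimate moves by $O(\ell/k)(1+|e_k|)$, and therefore

$$e_{k+\ell}=e_k+\frac\ell k\Big(\Gamma^*h_m(Q_k)+o(1)(1+|e_k|)\Big),$$

where $o(1)$ is uniform over trajectories.

Put $U_k=e_k^TWe_k$, and choose $\varepsilon>0$ such that $U_n\le2\varepsilon$ forces $b_n=0$. For all large typical $k$, the hypothesis gives

$$U_{k+\ell}-\varepsilon\le(1-c\ell/k)(U_k-\varepsilon).$$

Fix $\theta\in(0,1)$ and suppose that all $k\ge n^\theta$ are typical. Iterate over consecutive blocks from $\lceil n^\theta\rceil$, bounding the initial value by (3). The last, incomplete block moves the estimate by $O(n^{-1/2})(1+|e_k|)$. For small enough $\theta$ we obtain

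$$U_n\le\varepsilon+O\big(n^{2C\theta-c(1-\theta)}\big)+o(1)\le2\varepsilon$$

for all large $n$. Thus $E[b_n]\le\sum_{k\ge n^\theta}C\exp(-k^{1/6}/C)$ for large $n$. This decays faster than every power of $n$, and (S) follows from (3). $\square$

As an example, fix $p$ and $\tau$. By irreducibility and compactness, the coordinates of the vectors in $\mathcal M$, including $\mu$, are bounded away from zero. As $\gamma\to0$,

$$\Gamma^*h_m(Q^*+e)=-M^{-1}\operatorname{diag}(m)\,e+O(\gamma|e|).$$

So the hypothesis holds with $W=I$ for all small enough $\gamma$.

## 6 Conclusions

The optimality of the gain of Garcia and Serre follows from identity (6). The gain $\Gamma^*$ is the one that cancels the term $J(e_{n+1}-\bar e_n)$. For any other gain, the correlation of this term with the noise is a bounded sequence minus its Cesàro mean, and so it cannot reduce the asymptotic variance.

As in the original statement, attaining the minimum depends on stability. We have identified the exact condition and given a sufficient criterion, but we do not claim that it holds for every Markov Decision Process. It would be useful to know for which processes it does.
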